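# A SHORT CONVERGENCE PROOF FOR A PROXIMAL-TYPE ALGORITHM WITH GENERALIZED NONEXPANSIVE RETRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Kohsaka and Takahashi for a maximal monotone operator $A\subset E^*\times E$ having a zero, where $E$ is a uniformly convex Banach space with a uniformly Gâteaux differentiable norm. The proof bounds the error by a nonincreasing real sequence and uses only one weak cluster point. As a result, the condition $\liminf_n r_n>0$ on the parameters is weakened to $\limsup_n r_n>0$.

2020 *Mathematics Subject Classification.* Primary 47H05, 47J25.

*Key words and phrases.* Banach space, generalized nonexpansive retraction, hybrid method, maximal monotone operator, proximal point algorithm.

## 1. Introduction

Let $A$ be a maximal monotone operator in a Hilbert space, and suppose that the inclusion

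$$0\in Az \tag{1.1}$$

has a solution. The *proximal point algorithm* $x_{n+1}=(I+r_nA)^{-1}x_n$ of Martinet [14] and Rockafellar [18] converges weakly to a solution when $\liminf_n r_n>0$, but Güler [7] showed that strong convergence can fail. In 2000, Solodov and Svaiter [20] obtained strong convergence by projecting the initial point onto an intersection of two half-spaces at each step. Their method was carried to Banach spaces by Kamimura and Takahashi [10] and by Ohsawa and Takahashi [15].

In 2007, Kohsaka and Takahashi treated operators defined on a dual space, using the *sunny generalized nonexpansive retractions* of Ibaraki and Takahashi [9]. In the notation of Sections 2 and 3, they proved the following result.

**Theorem 1.1** (Kohsaka & Takahashi [12, Theorem 4.1]). *Suppose that $E$ is a uniformly convex Banach space whose norm is uniformly Gâteaux differentiable, and that $A\subset E^*\times E$ is maximal monotone with $A^{-1}0\ne\emptyset$. Given $x_1=x\in E$ and $\{r_n\}\subset(0,\infty)$, define*

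$$
\begin{cases}
y_n=(I+r_nAJ)^{-1}x_n;\\
H_n=\{z\in E:\langle x_n-y_n,Jz-Jy_n\rangle\le0\};\\
W_n=\{z\in E:\langle x-x_n,Jz-Jx_n\rangle\le0\};\\
x_{n+1}=R_{H_n\cap W_n}x\qquad(n=1,2,\dots),
\end{cases}\tag{1.2}
$$

*where $R_C$ is the sunny generalized nonexpansive retraction of $E$ onto $C$. If $\liminf_n r_n>0$, then $x_n\to R_{J^{-1}A^{-1}0}\,x$ in norm.*

The proof in [12] rests on a duality between these retractions and generalized projections in $E^*$. It shows that every weak cluster point of $\{Jx_n\}$ is a zero of $A$, identifies these points by lower semicontinuity and uniqueness of a minimizer, deduces weak convergence of $\{Jx_n\}$, and then passes to strong convergence.

The closest general framework is the outer approximation method of Haugazeau [8], developed by Combettes [5] and, for Bregman distances, by Bauschke and Combettes [2]. Its formulations in [6, Proposition 2.5] and, recently in Hilbert spaces, in [13, Theorem 3.1] also proceed through the condition that every weak cluster point is a solution.

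Our aim is to prove Theorem 1.1 more simply, assuming only $\limsup_n r_n>0$ in place of $\liminf_n r_n>0$ (Theorem 4.1). Let $q$ be the expected limit and let $\phi$ be the function in (2.1). The numbers $d_n=\phi(x,q)-\phi(x,x_n)$ are nonincreasing and satisfy

$$\phi(x_n,q)\le d_n\le2\langle x-q,Jx_n-Jq\rangle .$$

So a single subsequence of $\{Jx_n\}$ converging weakly to any zero of $A$ forces $x_n\to q$. We need not identify cluster points, prove weak convergence of the whole sequence, or show that $x_{n+1}-x_n\to0$. The duality theory is replaced by one direct lemma (Lemma 3.1). Apart from textbook facts, the proof quotes only Rockafellar's range theorem, which serves to define $y_n$. We close with an application to convex minimization (Corollary 5.1).

The half-space description (2.3), the induction and the descent estimate in Section 4 are standard for outer approximations; see [2, 6, 20]. Bounding the error by $\langle x-q,Jx_n-Jq\rangle$ is adapted from the usual treatment of Halpern's iteration, as in [19]. Parameter conditions imposed only along a subsequence are known for the shrinking projection method, whose sets are nested; see [11].

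## 2. Preliminaries

All spaces are real, and $\langle a,a^*\rangle$ is the pairing of $a\in E$ with $a^*\in E^*$. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $S(E)$ for the unit sphere.

A Banach space $E$ is *uniformly convex* if $u_n-v_n\to0$ whenever $u_n,v_n\in S(E)$ and $\|u_n+v_n\|\to2$. Its norm is *uniformly Gâteaux differentiable* if, for each $w\in S(E)$, the quotient $(\|u+tw\|-1)/t$ converges as $t\to0$, uniformly in $u\in S(E)$. A space with both properties is smooth, strictly convex and reflexive.

From now on, $E$ is smooth, strictly convex and reflexive. The *duality mapping* $J:E\to E^*$ is determined by $\langle a,Ja\rangle=\|a\|^2=\|Ja\|^2$. It is bijective, homogeneous, strictly monotone and norm-to-weak continuous. The Gâteaux derivatives of $\|\cdot\|^2$ on $E$ and on $E^*$ are $2J$ and $2J^{-1}$, so the quotient above tends to $\langle w,Ju\rangle$. These facts can be found in [4, 21].

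As in [1, 10], put

$$\phi(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2\ \ge\ (\|a\|-\|b\|)^2 .\tag{2.1}$$

Expanding both sides verifies the identity

$$\phi(a,b)+\phi(b,z)=\phi(a,z)+2\langle a-b,Jz-Jb\rangle .\tag{2.2}$$

Hence we may define

$$
\begin{aligned}
D(a,b)&=\{z\in E:\langle a-b,Jz-Jb\rangle\le0\}\\
&=\{z\in E:\phi(a,b)+\phi(b,z)\le\phi(a,z)\}.
\end{aligned}\tag{2.3}
$$

The set $JD(a,b)$ is a closed half-space of $E^*$ or the whole of $E^*$.

The first conclusion of the next lemma is due to Kamimura and Takahashi [10]. The second comes from a classical argument of Šmulyan. We prove both from the definitions.

**Lemma 2.1.** *Suppose that $E$ is uniformly convex and has a uniformly Gâteaux differentiable norm. If $\{a_n\}$ and $\{b_n\}$ are bounded and $\phi(a_n,b_n)\to0$, then $a_n-b_n\to0$ and $Ja_n-Jb_n\rightharpoonup0$.*

*Proof.* It suffices to prove this along subsequences on which $\|a_n\|$ has a limit $\rho$. By (2.1), $\|b_n\|\to\rho$ and $\langle a_n,Jb_n\rangle\to\rho^2$. The case $\rho=0$ is trivial. If $\rho>0$, the homogeneity of $J$ allows us to replace $a_n$ and $b_n$ by $a_n/\|a_n\|$ and $b_n/\|b_n\|$. So assume that $a_n,b_n\in S(E)$ and $\varepsilon_n=1-\langle a_n,Jb_n\rangle\to0$.

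Since $\|a_n+b_n\|\ge\langle a_n+b_n,Jb_n\rangle=2-\varepsilon_n$, uniform convexity gives $a_n-b_n\to0$. For $w\in S(E)$ and $t>0$, the inequality $\langle a_n+tw,Jb_n\rangle\le\|a_n+tw\|$ reads

$$\langle w,Jb_n-Ja_n\rangle\le\frac{\varepsilon_n}{t}+\Big(\frac{\|a_n+tw\|-1}{t}-\langle w,Ja_n\rangle\Big).$$

The bracket tends to $0$ as $t\downarrow0$, uniformly in $n$. Thus $\limsup_n\langle w,Jb_n-Ja_n\rangle\le0$, and the same holds for $-w$. $\square$

An operator $A\subset E^*\times E$ is *monotone* if $\langle v-w,v^*-w^*\rangle\ge0$ for all $(v^*,v),(w^*,w)\in A$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case,

$$z^*\in A^{-1}0\iff\langle w,w^*-z^*\rangle\ge0\quad\text{for all }(w^*,w)\in A.\tag{2.4}$$

In particular, $A^{-1}0$ is closed and convex.

Rockafellar's range theorem [17] states that $J^{-1}+rA$ maps onto $E$ for every maximal monotone $A\subset E^*\times E$ and every $r>0$. Thus each $a\in E$ admits a point $y$ with $(Jy,(a-y)/r)\in A$. This point is unique because $J$ is strictly monotone, and it is denoted by $(I+rAJ)^{-1}a$.

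## 3. A lemma on generalized nonexpansive retractions

Let $C$ be a nonempty closed subset of $E$. A *retraction* onto $C$ is a mapping $R:E\to C$ that fixes each point of $C$. It is *sunny* if $R(Ra+t(a-Ra))=Ra$ for all $a\in E$ and $t\ge0$. It is *generalized nonexpansive* if $\phi(Ra,z)\le\phi(a,z)$ for all $a\in E$ and $z\in C$.

The following statement is known from [9, 12], but we prove it directly. The uniqueness argument follows the classical one for sunny nonexpansive retractions; see Bruck [3].

**Lemma 3.1.** *Let $E$ be smooth, strictly convex and reflexive, and let $C\subset E$ be a nonempty set such that $JC$ is closed and convex. Then $C$ is closed, and there is exactly one sunny generalized nonexpansive retraction $R_C$ of $E$ onto $C$. It satisfies*

$$C\subset D(a,R_Ca)\qquad(a\in E).\tag{3.1}$$

*Proof.* The set $C$ is closed because $JC$ is weakly closed and $J$ is norm-to-weak continuous.

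Fix $a\in E$. By reflexivity, the continuous, convex and coercive function $z^*\mapsto\|z^*\|^2-2\langle a,z^*\rangle$ attains its minimum over $JC$ at some $Jq$ with $q\in C$. Its derivative there is $2(q-a)$, so

$$\langle a-q,Jz-Jq\rangle\le0\qquad(z\in C).\tag{3.2}$$

If $q'\in C$ also satisfies (3.2), adding the two inequalities gives $\langle q-q',Jq-Jq'\rangle\le0$, whence $q'=q$. So (3.2) defines a mapping $R_Ca=q$ satisfying (3.1).

This mapping is a retraction, since $q=a$ solves (3.2) when $a\in C$. It is sunny, since (3.2) persists when $a-q$ is multiplied by $t\ge0$. It is generalized nonexpansive by (2.3).

Conversely, let $R$ be any sunny generalized nonexpansive retraction onto $C$, and put $q=Ra$. Then $\phi(q,z)\le\phi(q+t(a-q),z)$ for all $z\in C$ and $t\ge0$. The derivative of the right side at $t=0$ is $2\langle a-q,Jq-Jz\rangle$, and it must be nonnegative. This is (3.2), so $R=R_C$. $\square$

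## 4. Strong convergence theorem

We now prove the main result, which contains Theorem 1.1.

**Theorem 4.1.** *Suppose that $E$ is a uniformly convex Banach space whose norm is uniformly Gâteaux differentiable, and that $A\subset E^*\times E$ is maximal monotone with $A^{-1}0\neq\emptyset$. Put $Z=J^{-1}A^{-1}0$. Let $x_1=x\in E$, and let $\{r_n\}\subset(0,\infty)$ satisfy $\limsup_n r_n>0$. Then the sequence $\{x_n\}$ in (1.2) is well defined and converges in norm to $R_Zx$.*

*Proof.* By (2.4) and Lemma 3.1, the point $q=R_Zx$ exists. Note that $H_n=D(x_n,y_n)$ and $W_n=D(x,x_n)$.

We have $Z\subset W_1=E$. Suppose that $x_n$ is defined and $Z\subset W_n$. Since $(Jy_n,(x_n-y_n)/r_n)\in A$, (2.4) gives $Z\subset H_n$. Hence $J(H_n\cap W_n)=JH_n\cap JW_n$ is nonempty, closed and convex. By Lemma 3.1, $x_{n+1}$ is defined and

$$Z\subset H_n\cap W_n\subset D(x,x_{n+1})=W_{n+1}.$$

By induction, this holds for every $n$.

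Put $d_n=\phi(x,q)-\phi(x,x_n)$. By (2.3), each $z\in H_n\cap W_n$ satisfies

$$\phi(x_n,y_n)+\phi(y_n,z)\le\phi(x_n,z)\le\phi(x,z)-\phi(x,x_n).$$

Taking $z=q$ and $z=x_{n+1}$, we get

$$\phi(y_n,q)\le\phi(x_n,q)\le d_n,\qquad \phi(x_n,y_n)\le d_n-d_{n+1}.\tag{4.1}$$

Thus $\{d_n\}$ decreases to a limit $d\ge0$, the sequences $\{x_n\}$ and $\{y_n\}$ are bounded by (2.1), and $\phi(x_n,y_n)\to0$. Lemma 2.1 gives $x_n-y_n\to0$ and $Jx_n-Jy_n\rightharpoonup0$.

Since $\limsup_n r_n>0$ and $E^*$ is reflexive, we can choose indices $n_1<n_2<\cdots$ and $z^*\in E^*$ with

$$\frac{x_{n_i}-y_{n_i}}{r_{n_i}}\to0,\qquad Jy_{n_i}\rightharpoonup z^*.\tag{4.2}$$

For each $(w^*,w)\in A$, monotonicity gives $\langle w-(x_n-y_n)/r_n,\,w^*-Jy_n\rangle\ge0$. Passing to the limit along $\{n_i\}$, we find $\langle w,w^*-z^*\rangle\ge0$. So $z^*\in JZ$ by (2.4).

Finally, (2.2) gives $d_n=2\langle x-q,Jx_n-Jq\rangle-\phi(q,x_n)$. Since $Jx_{n_i}\rightharpoonup z^*$, it follows that

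$$d=\lim_{i\to\infty}d_{n_i}\le2\langle x-q,z^*-Jq\rangle\le0,$$

where the last inequality is (3.1) for $C=Z$. By (4.1), $\phi(x_n,q)\le d_n\to0$, and Lemma 2.1 yields $x_n\to q$. $\square$

**Remark 4.2.** The hypothesis $\limsup_n r_n>0$ was used only to obtain the first limit in (4.2). If $E$ is a Hilbert space, (4.1) gives $\sum_n\|x_n-y_n\|^2\le d_1$, so $\liminf_n\|x_n-y_n\|/r_n=0$ whenever $\sum_n r_n^2=\infty$. In Hilbert spaces, Theorem 4.1 therefore holds under the weaker condition $\sum_n r_n^2=\infty$.

## 5. Application to convex minimization

Let $f:E^*\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Its subdifferential $\partial f\subset E^*\times E$ is maximal monotone by [16], and its zeros are the minimizers of $f$.

If $y=(I+r\,\partial f\,J)^{-1}a$, then $(a-y)/r\in\partial f(Jy)$. Hence $0$ is a subgradient at $Jy$ of the strictly convex function

$$y^*\mapsto f(y^*)+\frac1{2r}\|y^*\|^2-\frac1r\langle a,y^*\rangle ,$$

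and $Jy$ is its unique minimizer. Theorem 4.1 with $A=\partial f$ now gives [12, Corollary 5.1] under the weaker condition on $\{r_n\}$.

**Corollary 5.1.** *Suppose that $E$ is a uniformly convex Banach space whose norm is uniformly Gâteaux differentiable. Let $f:E^*\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, with a nonempty set $M$ of minimizers. Let $x_1=x\in E$, and let $\{r_n\}\subset(0,\infty)$ satisfy $\limsup_n r_n>0$. Put*

$$y_n=J^{-1}\Big(\operatorname*{arg\,min}_{y^*\in E^*}\Big\{f(y^*)+\frac1{2r_n}\|y^*\|^2-\frac1{r_n}\langle x_n,y^*\rangle\Big\}\Big),$$

*and define $H_n$, $W_n$ and $x_{n+1}$ as in (1.2). Then $x_n\to R_{J^{-1}M}\,x$ in norm.*
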